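# A short convergence proof for an optimized Chebyshev method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorems of Ezquerro and Hernández for their multipoint modification of Chebyshev's method, under their hypotheses: a Lipschitz continuous first derivative and a suitable starting point. The argument compares consecutive Newton points inside one fixed ball. It also relaxes their condition $K\beta\eta<0.3266\ldots$ to $K\beta\eta\le 1/3$.

*Keywords:* Nonlinear equations in Banach spaces; Newton's method; Chebyshev's method; Multipoint iteration; Semilocal convergence; Region of accessibility

## 1. Introduction

Since Kantorovich's work on Newton's method [6], it has been customary to ask whether an iteration for

$$F(x)=0 \tag{1}$$

can be shown to converge from information at the starting point and a bound on the variation of $F'$. Here $F:\Omega\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are Banach spaces, and $\Omega$ is open and convex.

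In [3], Ezquerro and Hernández remove the second derivative from Chebyshev's method. For $p\in(0,1]$ and $\Gamma_n=[F'(x_n)]^{-1}$, their iterations are

$$\begin{cases} y_n=x_n-\Gamma_nF(x_n),\\ z_n=x_n+p\,(y_n-x_n),\\ x_{n+1}=x_n-\dfrac1{p^2}\,\Gamma_n\big((p^2+p-1)F(x_n)+F(z_n)\big),\qquad n\ge0. \end{cases} \tag{2}$$

They assume that $\Gamma_0\in\mathcal L(Y,X)$ exists at some $x_0\in\Omega$ and that, for positive constants $\beta,\eta,K$,

- **(i)** $\|\Gamma_0\|\le\beta$,
- **(ii)** $\|\Gamma_0F(x_0)\|\le\eta$,
- **(iii)** $\|F'(u)-F'(v)\|\le K\|u-v\|$ for all $u,v\in\Omega$.

Put $a=K\beta\eta$ and

$$f(t)=\frac{2}{2-2t-t^2},\qquad g(t)=\frac t8(8+4t+t^2),\qquad R(a,\eta)=\frac{(1+a/2)\,\eta}{1-f(a)g(a)}, \tag{3}$$

and let $\sigma=0.3266\ldots$ be the smallest positive root of $f^2g=1$. Their main result [3, Theorem 4.4] is that (2) converges to a locally unique solution if $a<\sigma$ and $B(x_0,R(a,\eta))\subseteq\Omega$. From it they deduce that, for $a<1/2$ and a suitable ball in $\Omega$, convergence is obtained by taking finitely many Newton steps first [3, Theorem 5.1].

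The proof in [3] carries six recurrence relations through an induction. They are governed by the nonlinear sequence $a_{n+1}=a_nf(a_n)^2g(a_n)$, and the bound for $\|\Gamma_n\|$ is updated at every step. Recurrence relations are also used for the Chebyshev–Secant-type methods of [1], and majorizing sequences for the two-step Newton methods of [7].

We need neither device. We treat $y_n$, rather than $x_n$, as the main sequence and estimate $y_{n+1}-y_n$ directly. This estimate keeps all the iterates in a ball on which $\|[F'(x)]^{-1}\|\le2\beta$. The proof then consists of two inequalities with fixed coefficients and one geometric series.

Several ingredients are known. Working with a uniform bound for the inverse is the idea of the Newton–Mysovskikh theorem (see [8]), where that bound is a hypothesis. Simplified proofs for Newton's method itself appear in [2,4], and the reduction to $F'(x_0)=I$ is used in [4]. The closest argument in spirit that we know is that of Ramos, Gameiro and Nolasco [9]. They confine a perturbed Newton iteration to a fixed ball, but their criterion requires $a<1/6$ in our notation. The bound for $x_{n+1}-y_n$ and the uniqueness argument below are the same as in [3]. We prove all the estimates we use, and take for granted only elementary calculus and the Banach lemma on invertible operators.

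In Section 2, we collect the basic estimates. In Section 3, we prove the convergence of (2) and recover [3, Theorem 4.4]. Section 4 treats the iterations that begin with Newton steps, and Section 5 gives an example. Throughout, $B(x,r)$ and $\overline{B(x,r)}$ are the open and closed balls.

## 2. Preliminary analysis

We assume (i)–(iii) in this section. For $u,w\in\Omega$, let

$$E_u(w)=F(w)-F(u)-F'(u)(w-u)=\int_0^1\big[F'(u+t(w-u))-F'(u)\big](w-u)\,dt.$$

By (iii),

$$\|E_u(w)\|\le\frac K2\|w-u\|^2. \tag{4}$$

Since $E_{x_n}(z_n)=F(z_n)-(1-p)F(x_n)$, the last line of (2) reads $x_{n+1}=y_n-p^{-2}\,\Gamma_nE_{x_n}(z_n)$. Hence, whenever $z_n\in\Omega$,

$$\|x_{n+1}-y_n\|\le\frac K2\|\Gamma_n\|\,\|y_n-x_n\|^2. \tag{5}$$

The parameter $p$ has disappeared, and (5) is all that the semilocal analysis needs to know about the last line of (2).

If $F'(u)$ is invertible, we call $N(u)=u-[F'(u)]^{-1}F(u)$ the Newton point of $u$. Thus $y_n=N(x_n)$. The following lemma compares two Newton points. Its special case $v=N(u)$ is the classical estimate for a Newton step.

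**Lemma 2.1.** *Let $u,v\in\Omega$, with $F'(u)$ and $F'(v)$ invertible, and suppose that $N(u)\in\Omega$. Then*

$$\|N(v)-N(u)\|\le\frac K2\,\big\|[F'(v)]^{-1}\big\|\,\Big(\|N(u)-u\|^2+\|N(u)-v\|^2\Big).$$

**Proof.** At $w=N(u)$ we have $E_u(w)=F(w)$ and $E_v(w)=F(w)-F'(v)(w-N(v))$. Subtracting gives

$$F'(v)\big(N(u)-N(v)\big)=E_u(w)-E_v(w).$$

Now apply (4) to both terms. ∎

**Lemma 2.2.** *Distinct solutions $u,v\in\Omega$ of (1) satisfy $\|u-x_0\|+\|v-x_0\|\ge 2/(K\beta)$.*

**Proof.** Since $F(v)-F(u)=0$,

$$v-u=\int_0^1\Gamma_0\big[F'(x_0)-F'(u+t(v-u))\big](v-u)\,dt.$$

The right side has norm at most $\frac{K\beta}2\big(\|u-x_0\|+\|v-x_0\|\big)\|v-u\|$. ∎

Finally, we normalize the problem. The substitution $u=K\beta(x-x_0)$ and the operator $H(u)=K\beta\,\Gamma_0F(x)$ transform Newton's method and (2) for $F$ into the same methods for $H$. All distances are multiplied by $K\beta$. Moreover, $H'(0)=I$, $\|H(0)\|\le a$, $H'$ is $1$-Lipschitz, and $\|[F'(x)]^{-1}\|\le\beta\|[H'(u)]^{-1}\|$. In proofs we may therefore suppose that

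$$x_0=0,\qquad F'(0)=I,\qquad K=\beta=1,\qquad \eta=a. \tag{6}$$

In this case $\|F'(x)-I\|\le\|x\|$, so the Banach lemma gives

$$\big\|[F'(x)]^{-1}\big\|\le\frac1{1-\|x\|}\qquad(x\in\Omega,\ \|x\|<1). \tag{7}$$

## 3. Convergence analysis of iterations (2)

### 3.1. Local convergence

The remainder $E$ also gives a quick proof of the order of convergence [3, Theorem 4.1]. This result is not used later.

**Theorem 3.1.** *Suppose that $F(x^*)=0$, that $F'(x^*)$ is invertible, and that $F''$ exists and is Lipschitz continuous near $x^*$. If $x_0$ is close enough to $x^*$, then (2) converges to $x^*$ with order at least three.*

**Proof.** Near $x^*$, both $F''$ and the inverse of $F'$ are bounded. Put $e=x^*-x_n$ and $d=y_n-x_n$. From $F'(x_n)(y_n-x^*)=E_{x_n}(x^*)$ we get $d-e=O(\|e\|^2)$. By Taylor's formula,

$$F'(x_n)(x_{n+1}-x^*)=E_{x_n}(x^*)-p^{-2}E_{x_n}(z_n)=\tfrac12F''(x_n)e^2-\tfrac12F''(x_n)d^2+O(\|e\|^3).$$

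The right side is $O(\|e\|^3)$, uniformly for $x_n$ near $x^*$. ∎

### 3.2. Semilocal convergence

**Theorem 3.2.** *Assume (i)–(iii) and $a\le1/3$. Put $\rho=(1+3a/2)\,\eta$ and suppose that $\overline{B(x_0,\rho)}\subseteq\Omega$. Then, for every $p\in(0,1]$, iterations (2) are well defined, the points $x_n,y_n,z_n$ lie in $\overline{B(x_0,\rho)}$, and $\{x_n\}$ converges to a solution $x^*$ of (1) in this ball. There is no other solution in $B\big(x_0,\frac2{K\beta}-\rho\big)\cap\Omega$.*

**Proof.** Assume (6) and write $D=\overline{B(0,\rho)}$. Since $\rho=a+\frac32a^2\le\frac12$, (7) gives $\|[F'(x)]^{-1}\|\le2$ on $D$. Put $\delta_n=\|y_n-x_n\|$.

We show by induction on $n$ that $x_0,\dots,x_n$ are defined and lie in $D$, and that

$$\|y_{k+1}-y_k\|\le1.04\,\delta_k^2,\qquad \delta_{k+1}\le0.55\,\delta_k\qquad(0\le k<n). \tag{8}$$

This is trivial for $n=0$. If it holds for $n$, then $\delta_k\le0.55^k a$ for $k\le n$. As $\|y_0\|\le a$,

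$$\|y_n\|+\delta_n^2\le a+1.04\sum_{k=0}^n\delta_k^2\le a+\frac{1.04}{1-0.55^2}\,a^2\le\rho.$$

So $y_n\in D$, and $z_n\in D$ by convexity. By (5), $\|x_{n+1}-y_n\|\le\delta_n^2$, and hence $x_{n+1}\in D$ too.

Next, $\|\Gamma_n\|\delta_n\le0.4$, because this product is at most $1/3$ if $n=0$ and at most $2\cdot0.55/3$ if $n\ge1$. Thus (5) also gives $\|x_{n+1}-y_n\|\le0.2\,\delta_n$. Lemma 2.1 with $u=x_n$ and $v=x_{n+1}$ now yields

$$\|y_{n+1}-y_n\|\le\delta_n^2+(0.2\,\delta_n)^2=1.04\,\delta_n^2.$$

Since $\delta_n\le1/3$, it follows that

$$\delta_{n+1}\le\|x_{n+1}-y_n\|+\|y_{n+1}-y_n\|\le\Big(0.2+\frac{1.04}3\Big)\delta_n\le0.55\,\delta_n.$$

This completes the induction.

By (8), $\{y_n\}$ is a Cauchy sequence and $\delta_n\to0$. So $\{x_n\}$ and $\{y_n\}$ have a common limit $x^*\in D$. Since $\|F(y_n)\|=\|E_{x_n}(y_n)\|\le\delta_n^2/2$, we have $F(x^*)=0$. Uniqueness follows from Lemma 2.2. ∎

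To recover the theorem of Ezquerro and Hernández, we only have to compare constants.

**Corollary 3.3** ([3, Theorem 4.4])**.** *Assume (i)–(iii), $a<\sigma$ and $B(x_0,R)\subseteq\Omega$, where $R=R(a,\eta)$. Then, for every $p\in(0,1]$, iterations (2) are well defined, remain in $B(x_0,R)$, and converge to a solution $x^*\in B(x_0,R)$ of (1). If $R<2/(K\beta)$, there is no other solution in $B\big(x_0,\frac2{K\beta}-R\big)\cap\Omega$.*

**Proof.** The function $f^2g$ is continuous on $[0,1/3]$, vanishes at $0$, and equals $255/242>1$ at $1/3$. Hence $a<\sigma<1/3$ and $f(a)^2g(a)<1$. Since $f(a)\ge1$ and $g(a)\ge a$, we get $a\le f(a)g(a)<1$. Therefore

$$R\ge\frac{(1+a/2)\,\eta}{1-a}>(1+a/2)(1+a)\,\eta>\rho,$$

and Theorem 3.2 applies. ∎

**Remark 1.** Lemma 2.1 is what makes a fixed ball possible. The proof in [3] uses $\delta_{n+1}\le\|\Gamma_{n+1}\|\,\|F(x_{n+1})\|$, so the contribution of the correction $x_{n+1}-y_n$ is multiplied by the next inverse bound. The resulting radius satisfies $K\beta R\to1$ as $a\uparrow\sigma$, and there (7) degenerates. In our bound for $\delta_{n+1}$, the correction enters with coefficient one, apart from a term involving its square. This leaves enough room to use the crude bound $2\beta$ at every step after the first.

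**Remark 2.** Summing (8) gives the error estimate $\|x^*-y_n\|\le\frac32K\beta\,\|y_n-x_n\|^2$. The proof also applies unchanged to any rule for choosing $x_{n+1}$ that satisfies (5); for instance, $p$ may vary with $n$. We do not claim that $1/3$ is optimal, either for the whole family or for particular values of $p$.

## 4. Iterations with a Newton predictor

To reach all starting points with $a<1/2$, Ezquerro and Hernández apply Newton's method $N_0$ times and then start (2) at $x_{N_0}$. We denote the resulting sequence by $\{w_n\}$, with $w_0=x_0$.

### 4.1. Semilocal convergence of the combined sequence

The Newton steps are controlled by classical estimates (compare [5] and [3, Section 5.1]), which we prove for completeness. For $a<1/2$, put

$$\theta=\frac a{2(1-a)},\qquad \lambda=\frac\theta{1-a},\qquad r=\frac\eta{1-\theta}=\frac{2(1-a)}{2-3a}\,\eta.$$

Then $\theta<1/2<1-a$, so $\lambda<1$.

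**Lemma 4.1.** *Assume (i)–(iii), $a<1/2$ and $B(x_0,r)\subseteq\Omega$. The Newton iterates $x_{n+1}=N(x_n)$ are well defined, lie in $B(x_0,r)$, and satisfy*

$$\|\Gamma_n\|\le\beta(1-a)^{-n},\qquad \|\Gamma_nF(x_n)\|\le\theta^n\eta.$$

**Proof.** Assume (6). The case $n=0$ is clear. If the claims hold up to $n$, then $\|x_{n+1}\|\le a\sum_{k=0}^n\theta^k$. This is less than $r$, and it is at most $a\sum_{k=0}^n(1-a)^k=1-(1-a)^{n+1}$. So (7) gives the bound for $\Gamma_{n+1}$. By Lemma 2.1 with $u=x_n$ and $v=N(u)$,

$$\|\Gamma_{n+1}F(x_{n+1})\|\le\frac{a^2\theta^{2n}}{2(1-a)^{n+1}}=a\,\theta^{n+1}\lambda^n\le a\,\theta^{n+1}.\qquad∎$$

**Theorem 4.2** ([3, Theorem 5.1])**.** *Under the hypotheses of Lemma 4.1, there are $N_0\ge0$ and positive bounds $\tilde\beta\ge\|\Gamma_{N_0}\|$ and $\tilde\eta\ge\|\Gamma_{N_0}F(x_{N_0})\|$ such that $\tilde a=K\tilde\beta\tilde\eta<\sigma$.*

*For any such choice, put $R=R(\tilde a,\tilde\eta)$ and suppose that $B(x_0,r+R)\subseteq\Omega$. Then $\{w_n\}$ is well defined, remains in $B(x_0,r+R)$, and converges to a solution $x^*$ of (1) in this ball. If $r+R<2/(K\beta)$, there is no other solution in $B\big(x_0,\frac2{K\beta}-(r+R)\big)\cap\Omega$.*

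**Proof.** The bounds of Lemma 4.1 give $\tilde a=a\lambda^{N_0}$, which is less than $\sigma$ for large $N_0$. For any admissible choice, $B(x_{N_0},R)\subseteq B(x_0,r+R)\subseteq\Omega$, so Corollary 3.3 applies at $x_{N_0}$. Uniqueness follows from Lemma 2.2. ∎

**Remark 3.** The radius $R$ in [3, Theorem 5.1] can also be read as $R(\tilde a,\eta)$. This reading is covered as well. By Lemma 4.1, we may replace $\tilde\eta$ by $\min\{\eta,\tilde\eta\}$, and the radius in (3) increases with both of its arguments.

**Remark 4.** If $\sigma\le a<1/2$, the inequality $a\lambda^{N_0}<\sigma$ holds for $N_0=1+\lfloor\ln(\sigma/a)/\ln\lambda\rfloor$. This is the a priori value given in [3, Theorem 6.1].

## 5. Application

We return to the Hammerstein equation considered in [3]. On $C[0,1]$ with the maximum norm, let

$$F(x)(s)=x(s)-1-\frac12\int_0^1G(s,t)\,x(t)^2\,dt,\qquad G(s,t)=\min\{s,t\}-st.$$

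Since $G\ge0$ and $\int_0^1G(s,t)\,dt=s(1-s)/2\le1/8$, we may take $K=1/8$.

For the constant function $x_0=7/3$, we have $\|I-F'(x_0)\|\le7/24$ and $F(x_0)(s)=\frac43-\frac{49}{36}s(1-s)$. So (i) and (ii) hold with $\beta=24/17$ and $\eta=32/17$, and

$$\sigma<a=\frac{96}{289}<\frac13.$$

With these constants, [3, Theorem 4.4] does not apply, but Theorem 3.2 does. For every $p\in(0,1]$, iterations (2) converge from $x_0$ without any preliminary Newton step. The limit lies in $\overline{B(x_0,2.83)}$ and is the only solution in $B(x_0,8.51)$.
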